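# RECURSIVE ESTIMATORS AND THE MINIMUM VARIANCE OF ASYMPTOTICALLY NORMAL REGRESSION ESTIMATES UNDER FEEDBACK

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Y_t=m(X_t)+\varepsilon_t$ with standard normal errors, where the design or the sample size may depend on earlier responses through an unknown rule. We consider all estimators of a linear functional of $m$ whose studentized error is within Wasserstein distance $\delta$ of the standard normal law, for every rule and every $m$ in a seminorm ball. We prove an information inequality for them, with constants free of the sample size and the model. When the rule chooses the design points themselves, the mean precision at $m=0$ of any such estimator is reproduced by recursive weights, up to a remainder of order $\sqrt\delta$.

We then treat a regression function of pointwise smoothness $\beta\le2$ on $R^p$, with known design density, when sampling may stop anywhere between $n_0$ and $n_1$. Put $r=p/(2\beta+p)$ and $\kappa=\log(n_1/n_0)$. If $\kappa\to\infty$, $\delta\kappa\to0$, and $\delta$ is at least a small negative power of $n_0$, the asymptotic minimum variance is $\frac14(1+r)^2\kappa^{1-r}$ times that for a fixed sample. It is attained by a randomized form of Isogai's recursion, with an explicit signed kernel and the gain $a=(1-r)/2$.

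## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be observations in $R^p\times R$ which arrive one at a time, and let $m$ be their regression function. Following Ahmad and Lin [1] and Devroye and Wagner [7], Isogai [14] studied $m_n=q_n/f_n$, where

$$
(1.1)\qquad f_n=\Big(1-\frac an\Big)f_{n-1}+\frac anK_n(x-X_n),\qquad q_n=\Big(1-\frac an\Big)q_{n-1}+\frac anK_n(x-X_n)Y_n
$$

and $K_n(u)=h_n^{-p}K(u/h_n)$. For undersmoothing bandwidths $h_n=n^{-r/p}$ he proved asymptotic normality when $(1-r)/2<a\le1$, and found that $a=1-r$ minimizes the asymptotic variance.

This optimum is taken within one family and at a nonrandom sample size. In that setting recursion is a computational convenience which costs some accuracy; see Mokkadem, Pelletier and Slaoui [18] for densities. But one who watches an estimate while sampling will also use it to decide when to stop or where to observe next. Such *feedback* can destroy asymptotic normality (Lai and Wei [16]). We ask for the smallest variance among **all** estimators that remain nearly normal under feedback.

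We measure nearness to normality by a number $\delta$ (Definition 2.1). Some such measure is needed even without feedback, since enlarging $h_n$ by a constant factor always lowers the asymptotic variance. For normal errors of known variance we obtain the following results.

1. A Cramér–Rao type inequality holds in which the information $\sum g(X_t)^2$ in a direction $g$ is replaced by the information in the *predictable part* of a random direction (Theorem 3.1).
2. When the rule chooses the design points, weights fixed on arrival reproduce the mean precision at $m=0$ of any nearly normal estimator, up to a small remainder. If the experiment ends with a sufficiently informative non-adaptive stage, the remainder can be removed (Theorem 3.2 and Corollary 3.1).
3. Let a random sample with known design density be stopped at any time in $[n_0,n_1]$, and let $m$ have pointwise smoothness $\beta\le2$. Under conditions (C1) and (C2) of Section 4, the minimum variance exceeds the fixed-sample minimum by the asymptotic factor
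$$
(1.2)\qquad \frac{(1+r)^2}{4}\Big(\log\frac{n_1}{n_0}\Big)^{1-r},\qquad r=\frac p{2\beta+p}.
$$
The minimum is attained through (1.1) with $a=(1-r)/2$. This is half of Isogai's optimal gain, and is the boundary value which his theorem excludes.

It is well known that predictable weights *suffice* for normality. See Fisher [9], Deshpande et al. [6], Hadad et al. [12], Khamaru et al. [15] and Ying et al. [20]. Godambe [10] optimizes within martingale estimating functions. Our concern is the converse: whether any other estimator can do better. The lower bounds of [15] and of Hu and Simchi-Levi [13] concern the order of the risk or of the interval length, and do not identify the best normal estimator. Delattre and Gaïffas [5] give upper bounds for kernel regression with martingale errors.

For fixed designs, reductions to linear estimators are due to Donoho [8] and Low [17]. For many independent short panels, Chamberlain [4] and Bonhomme, Dano and Graham [2] study the moment conditions which survive feedback. The idea of testing an estimator against perturbations of the design comes from that semiparametric theory. Here it is made quantitative for a single trajectory of any length, with smoothing bias allowed.

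Section 2 gives the model and three lemmas. Section 3 contains the general theorems. The recursive estimator is analysed in Section 4, and its optimality is proved in Section 5.

## 2. Preliminaries and Auxiliary Results

Let $\mathcal G$ be a linear space of bounded measurable functions on a space $\mathcal X$, with a seminorm $\|\cdot\|$. Let $L\ne0$ be a linear functional on $\mathcal G$. The zero seminorm gives an unrestricted linear model. We adjoin to $\mathcal X$ a point $*$, meaning "no observation", and put $g(*)=0$ for all $g$.

Let $\mathcal D$ be a finite set of *plans* $d=(d_1,\dots,d_n)$. Each label $d_t$ specifies a law $\mu_{d_t}$ on $\mathcal X\cup\{*\}$. A *rule* chooses $D_t$, possibly at random, on the basis of
$$\mathcal F_{t-1}=\sigma(D_j,X_j,Y_j:\ j<t),$$
in such a way that $D=(D_1,\dots,D_n)\in\mathcal D$. Then $X_t$ is drawn from $\mu_{D_t}$ and $Y_t=m(X_t)+\varepsilon_t$, where $\varepsilon_t$ is a new $N(0,1)$ variable.

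If each $\mu_{d_t}$ is the unit mass at a point $x_t$, we speak of *point plans*. For the *stopping plans*, indexed by $N\in\{n_0,\dots,n_1\}$, the first $N$ labels are equal and the remaining $n_1-N$ specify $*$. A rule is then a randomized stopping time.

A *procedure* is an estimate $T$ with a standard error $S>0$. Both are functions of $D$, the data, and an independent $N(0,1)$ variable $\xi$.

DEFINITION 2.1. Let $0<\delta\le1$. A procedure is *$\delta$-normal* if, for every rule and every $m$ with $\|m\|\le1$, the variable $Z_m=(T-L(m))/S$ can be coupled with an $N(0,1)$ variable $Z^*$ so that $E(Z_m-Z^*)^2\le\delta^2$.

Our lower bounds use only the consequences

$$
(2.1)\qquad |EZ_m|\le\delta,\qquad (EZ_m^2)^{1/2}\le1+\delta .
$$

Write $Z=Z_0=T/S$. Let $E_d$ denote expectation under $m=0$ and the fixed plan $d$. The *mean precision* is
$$\pi(d)=E_d[1/S].$$
Let $R_d(g)$ be the larger of $(\sum_t\int g^2d\mu_{d_t})^{1/2}$ and $\max_t\|g\|_{L^\infty(\mu_{d_t})}$. For point plans, $R_d(g)^2=\sum_tg(x_t)^2$. In Sections 2 and 3, $C$ denotes absolute constants.

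Weights $w(d)=(w_1(d),\dots,w_n(d))$ are called *recursive* if $w_t(d)$ depends only on $d_1,\dots,d_t$. The first lemma is the familiar variance-spending argument (cf. [9]).

LEMMA 2.1. (i) *Let $w_t$ be determined by $\mathcal F_{t-1},D_t,X_t$, and let $\sum w_t^2\le1$. Then $\sum w_t\varepsilon_t+(1-\sum w_t^2)^{1/2}\xi$ is $N(0,1)$.*

(ii) *For point plans, let $w$ be recursive with $|w(d)|\le1$, and let $Q(d)>0$ satisfy*
$$\Big|Q(d)L(g)-\sum_tw_t(d)g(x_t)\Big|\le\delta\|g\|\qquad\text{for all }d,g.$$
*Then the recursive procedure $S=1/Q(D)$, $T=S\{\sum w_tY_t+(1-\sum w_t^2)^{1/2}\xi\}$ is $\delta$-normal.*

PROOF. For real $z$, the process $\exp\{\sum_{j\le t}(izw_j\varepsilon_j+z^2w_j^2/2)\}$ is a bounded martingale. Integrating first over $\xi$, we get the characteristic function $e^{-z^2/2}$ in (i). In (ii), $Z_m$ differs from the variable in (i) by at most $\delta$. ∎

LEMMA 2.2. *For a $\delta$-normal procedure, $\pi(d)$ is finite, and for all $d$ and $g$*

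$$
(2.2)\qquad \Big|\pi(d)L(g)-E_d\Big[Z\sum_tg(X_t)Y_t\Big]\Big|\le\delta\|g\|+C\sqrt\delta\,R_d(g).
$$

PROOF. First let $\|g\|\le1$ and $R=R_d(g)\le1$. Put
$$U=\sum g(X_t)Y_t,\qquad V=\sum g(X_t)^2,\qquad W=L(g)/S.$$
The likelihood ratios of $\pm g$ with respect to $0$ are $\ell_\pm=\exp(\pm U-V/2)$. Write $\ell_\pm=1\pm U+\rho_\pm$. Given the covariates, $U$ is $N(0,V)$, so
$$E_d[\ell_\pm^{-1}\mid X]=e^V,\qquad E_d[\rho_\pm^2/\ell_\pm\mid X]=e^V(1-V+V^2)-1\le V^2e^V .$$
If $R>0$, then $V/R^2$ is a sum of independent variables in $[0,1]$ with total mean at most one. Hence
$$E_d[V^2e^V]\le R^4E_de^{2V/R^2}\le R^4\exp(e^2-1).$$
If $R=0$, then $V=0$.

By (2.1), $|E_d[(Z\mp W)\ell_\pm]|\le\delta$ and $E_d[(Z\mp W)^2\ell_\pm]\le4$. The Cauchy–Schwarz inequality shows that $W$ is integrable and that $E_d|(Z\mp W)\rho_\pm|\le CR^2$. Moreover
$$(Z-W)\ell_+-(Z+W)\ell_-=2(ZU-W)+(Z-W)\rho_+-(Z+W)\rho_- .$$
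Thus $|E_d[ZU]-E_dW|\le\delta+CR^2$.

For general $g$, apply this to $g/k$, where $k>\max\{\|g\|,R_d(g)/\sqrt\delta\}$. The left side of (2.2) is at most $\delta k+CR_d(g)^2/k$. Letting $k$ decrease to its lower limit proves (2.2). ∎

For a law $\nu$ on $\mathcal D$, put $E_\nu=\sum_d\nu(d)E_d$. This corresponds to $m=0$ and a rule which ignores the data. We call $M=\sum_{t=1}^n\Delta_t$ a *design martingale* if $\Delta_t$ is determined by $\mathcal F_{t-1}$ and $D_t$, and $E_\nu[\Delta_t\mid\mathcal F_{t-1}]=0$. The next lemma is the only place where the lower bounds use feedback.

LEMMA 2.3. *For every $\delta$-normal procedure and every design martingale,*
$$|E_\nu[ZM]|\le13\sqrt\delta\,(E_\nu M^4)^{1/4}.$$

PROOF. Suppose first that all partial sums satisfy $|M_t|\le b$. Consider the rule which selects $d_t$ with probability
$$\nu(d_t\mid d_1,\dots,d_{t-1})\,\frac{b+M_t}{b+M_{t-1}} .$$
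These numbers are nonnegative and sum to one. Where the denominator vanishes, and on exceptional null sets, use $\nu$ itself. Under $m=0$ this rule has density $1+M/b$ with respect to $P_\nu$. Applying (2.1) to it, and to the rule obtained from $-M$, gives

$$
(2.3)\qquad |E_\nu[ZM]|\le b\delta .
$$

In general we truncate in the manner of Gundy [11]. Assume $E_\nu M^4=1$ and let $\lambda>0$. Let $\tau$ be the first $t$ with $|M_t|>\lambda$, or $\infty$ if there is none. Define
$$c_t=E_\nu[\Delta_t1\{\tau=t\}\mid\mathcal F_{t-1}],\qquad A_t=\sum_{j\le t}|c_j|,$$
$$M'=\sum_t\big(\Delta_t1\{\tau>t\}+c_t\big)1\{A_t\le\lambda\}.$$
Both $\{\tau\ge t\}$ and $A_t$ are $\mathcal F_{t-1}$-measurable. Hence $M'$ is a design martingale, and its partial sums are bounded by $2\lambda$.

We have $P_\nu(\tau<\infty)\le\lambda^{-4}$ and
$$E_\nu A_n\le2E_\nu[|M_\tau|1\{\tau<\infty\}]\le2\lambda^{-3}.$$
So $B=\{\tau<\infty\}\cup\{A_n>\lambda\}$ has probability at most $3\lambda^{-4}$. Off $B$, $(M-M')^2\le\lambda A_n$. On $B$, $(M-M')^2\le2M^2+8\lambda^2$. Therefore
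$$E_\nu(M-M')^2\le(2+2\sqrt3+24)\lambda^{-2}\le30\lambda^{-2}.$$
By (2.1) and (2.3), $|E_\nu[ZM]|\le2\lambda\delta+2\sqrt{30}/\lambda$. Take $\lambda=\delta^{-1/2}$. ∎

## 3. Reduction to Recursive Estimators

In this section the model and the family of plans are arbitrary. We begin with the information inequality.

THEOREM 3.1. *Let $\nu$ be a law on $\mathcal D$, and choose $g_d\in\mathcal G$ for each $d$. Put*
$$\bar g_t=E_\nu[g_D\mid D_1,\dots,D_t],\qquad J=E_\nu\sum_t\bar g_t(X_t)^2 .$$
*Then every $\delta$-normal procedure satisfies*

$$
(3.1)\qquad E_\nu[\pi(D)L(g_D)]\le\delta E_\nu\|g_D\|+(1+\delta)\sqrt J+C\sqrt\delta\,\big(E_\nu R_D(g_D)^4\big)^{1/4}.
$$

PROOF. Let $U=\sum_tg_D(X_t)Y_t$. By Lemma 2.2 it suffices to bound $E_\nu[ZU]$. Under $P_\nu$,
$$E_\nu[U\mid\mathcal F_{t-1},D_t]=\sum_{j<t}\bar g_t(X_j)Y_j,\qquad E_\nu[U\mid\mathcal F_t]=\sum_{j\le t}\bar g_t(X_j)Y_j .$$
Along the filtration which reveals $D_t$ and $(X_t,Y_t)$ in turn, the martingale differences of $U$ are therefore
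$$\Delta_t=\sum_{j<t}(\bar g_t-\bar g_{t-1})(X_j)Y_j\qquad\text{and}\qquad\bar g_t(X_t)Y_t .$$
The sum of the latter has second moment $J$. It contributes at most $(1+\delta)\sqrt J$ to $E_\nu[ZU]$.

The sum $M=\sum\Delta_t$ is a design martingale. By Burkholder's theorem [3], deleting some of the differences of a martingale increases its $L^4$ norm by at most an absolute factor. Hence
$$E_\nu M^4\le CE_\nu U^4=3CE_\nu\Big(\sum_tg_D(X_t)^2\Big)^2\le6CE_\nu R_D(g_D)^4 .$$
Lemma 2.3 completes the proof. ∎

For point plans the bound can be put in a constructive form.

THEOREM 3.2. *Suppose a procedure is $\delta$-normal for a family of point plans, and put $\gamma=C\sqrt\delta$. Then there are recursive weights $w$ such that, for all $d$ and $g$,*

$$
(3.2)\qquad |w(d)|\le1+\gamma,\qquad\Big|\pi(d)L(g)-\sum_tw_t(d)g(x_t)\Big|\le\delta\|g\|+\gamma R_d(g).
$$

PROOF. Put $w_t^0(d)=E_d[ZY_t]$. Bessel's inequality gives $|w^0(d)|\le1+\delta$. By Lemma 2.2 it is enough to approximate $w^0$ by recursive weights, uniformly in $d$, to within $C\sqrt\delta$.

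The recursive weights form a finite-dimensional linear space. Let $w$ minimize $\max_d|w^0(d)-w(d)|^2$ on this space, and call the minimum $\sigma^2$. At the minimizer, zero is a convex combination of the gradients of those terms which attain the maximum. Thus there is a law $\nu$ such that $|w^0(D)-w(D)|=\sigma$ almost surely and $w$ minimizes $E_\nu|w^0(D)-w(D)|^2$. The latter property means that
$$w_t(D)=E_\nu[w_t^0(D)\mid D_1,\dots,D_t]\qquad\nu\text{-a.s.}$$

It follows that $M=\sum_t(w^0_t(D)-w_t(D))Y_t$ is a design martingale, with differences
$$\Delta_t=\sum_{j<t}\big(E_\nu[w_j^0(D)\mid D_1,\dots,D_t]-E_\nu[w_j^0(D)\mid D_1,\dots,D_{t-1}]\big)Y_j .$$
Its law is exactly $N(0,\sigma^2)$, and
$$E_\nu[ZM]=E_\nu\langle w^0,w^0-w\rangle=\sigma^2.$$
Lemma 2.3 yields $\sigma^2\le13\cdot3^{1/4}\sqrt\delta\,\sigma$, which proves the theorem. ∎

The last term of (3.2) can be removed when the experiment ends with a stage fixed in advance. Let $I(d)$ be the set of $t$ for which $d_1,\dots,d_t$ determine $d$ within $\mathcal D$.

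*Condition A.* For some $\Lambda\ge1$ and all $d,g$,
$$R_d(g)\le\Lambda\Big\{\Big(\sum_{t\in I(d)}g(x_t)^2\Big)^{1/2}+\delta\|g\|\Big\}.$$

This holds, for example, if at each design point a fraction at least $\Lambda^{-2}$ of the observations belongs to that last stage.

COROLLARY 3.1. *For point plans satisfying Condition A, every $\delta$-normal procedure is matched by a $\delta$-normal recursive procedure whose standard error under plan $d$ is*
$$(1+2\Lambda\gamma)/\pi(d)\le(1+2\Lambda\gamma)E_dS .$$

PROOF. By (3.2), the functional $\pi(d)L(g)-\sum w_tg(x_t)$ is dominated by
$$(1+\Lambda\gamma)\delta\|g\|+\Lambda\gamma\Big(\sum_{t\in I(d)}g(x_t)^2\Big)^{1/2}.$$
By the Hahn–Banach theorem it is a sum of two functionals, each dominated by one of these terms. The second has the form $\sum_{t\in I(d)}w'_tg(x_t)$ with $|w'|\le\Lambda\gamma$. The weights $w+w'$ are recursive by the definition of $I(d)$. Divide them and $\pi$ by $1+2\Lambda\gamma$, and apply Lemma 2.1(ii). The last inequality is Jensen's. ∎

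Thus recursive procedures are asymptotically a complete class for this criterion whenever $\Lambda^2\delta\to0$. The next two applications do not need Condition A.

COROLLARY 3.2. *Consider estimation of a constant mean under the stopping plans. Let $\kappa=\log(n_1/n_0)$, and suppose $n_0\to\infty$ and $\delta(1+\kappa)\to0$. Then the infimum of $\max_NN\,E_NS^2$ over $\delta$-normal procedures is $(1+o(1))(1+\kappa/4)$.*

PROOF. Put $k_t=n_0^{-1/2}$ for $t\le n_0$, $k_t=\sqrt t-\sqrt{t-1}$ for $n_0<t\le n_1$, and $k_{n_1+1}=0$. This sequence is nonincreasing, $\sum_{t\le N}k_t=\sqrt N$ for $n_0\le N\le n_1$, and $|k|^2=1+\kappa/4+O(1/n_0)$. Lemma 2.1 with weights $k/|k|$ gives $NS^2=|k|^2$.

Conversely, let $\rho=\min_N\pi(N)/\sqrt N$, and let $w$ be the weights of Theorem 3.2 on the longest plan. Then $\sum_{t\le N}w_t\ge(\rho-\gamma)\sqrt N$. Summation by parts gives
$$(1+\gamma)|k|\ge\sum_tw_tk_t\ge(\rho-\gamma)\sum_{N=n_0}^{n_1}(k_N-k_{N+1})\sqrt N=(\rho-\gamma)|k|^2 .$$
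Since $\gamma|k|\to0$, we get $\rho|k|\le1+o(1)$. Finally, $E_NS^2\ge\pi(N)^{-2}$. ∎

For bounded $\kappa$ this holds however slowly $\delta\to0$. It applies to an arm of a bandit experiment in which the number of pulls may be any stopping time in $[n_0,n_1]$. A logarithmic loss of the kind found in [15] and [20] is therefore unavoidable when $n_1/n_0$ and $1/\delta$ are powers of $n_0$.

COROLLARY 3.3. *Let $L$ be the slope in the model $m(u)=\theta_0+\theta_1u$. If the design points form a martingale under a law $\nu$ on the point plans $(x_1,\dots,x_n)$, then every $\delta$-normal procedure has*
$$E_\nu[1/S]\le C\sqrt\delta\,\Big\{E_\nu\Big(\sum_t(x_t-x_n)^2\Big)^2\Big\}^{1/4}.$$

PROOF. Take $g_d(u)=u-x_n$ in (3.1). Then $\bar g_t(x_t)=0$, so $J=0$. ∎

For instance, take $n/2$ observations at $0$, followed by $n/2$ at either $+1$ or $-1$. Least squares has error of order $n^{-1/2}$ under every rule. Yet every $\delta$-normal procedure with $\delta\to0$ has $\sqrt n\,S\to\infty$ in probability at $m=0$, under either plan.

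## 4. Asymptotic Normality at Every Stopping Time

We now return to the estimation of $L(m)=m(x)$ from a random sample, under the stopping plans. The covariates have a known density $f$ on $R^p$, continuous and positive at $x$.

Fix $0<\beta\le2$. As in Sacks and Ylvisaker [19], smoothness is imposed at the point $x$. Let $\|m\|$ be the least $A$ such that, for some $b\in R^p$,
$$|m(x)|\le A,\qquad|b|\le A,\qquad|m(x+u)-m(x)-b'u|\le A|u|^\beta\quad\text{for all }u .$$
The space $\mathcal G$ consists of the bounded Borel functions for which this is finite.

Limits are taken as $n_0\to\infty$, with $n_1$ and $\delta$ depending on $n_0$. We assume:

(C1) $\kappa=\log(n_1/n_0)\to\infty$ and $\delta\kappa\to0$.

(C2) $\delta\ge n_0^{-\eta}$ for a constant $0<\eta<\min(1,\beta)/(2\beta+p)$.

An example is $n_1=n_0^2$, $\delta=n_0^{-\eta}$. From now on $C$ may depend on the fixed parameters.

Let $\omega$ be the volume of the unit ball, and define

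$$
(4.1)\qquad r=\frac p{2\beta+p},\quad a=\frac{1-r}2,\quad h_t=\Big(\frac{2(1-a)\delta^2\kappa}{r^2\omega f(x)\,t}\Big)^{r/p},\quad s_t=\frac{r(1-a)}\delta h_t^\beta .
$$

Here undersmoothing is supplied by the small factor $\delta^2\kappa$. By (C1) and (C2), $\zeta=h_{n_0}^{\min(1,\beta)}/\delta$ is eventually bounded by a negative power of $n_0$.

Writing $v=|u|^\beta$, define three functions on the unit ball, and set them to zero outside it:
$$H^*=1-v+v\log v,\qquad K^*=(1-a)(1-v)+v\log v,\qquad G=1-a-v .$$
The functions $H^*$ and $K^*$ are continuous, and $H^*\ge0$. We have $\int_{|u|\le1}v^kdu=\omega r/(r+ka)$. This formula and its derivatives in $k$ give

$$
(4.2)\qquad \int H^*=\frac{\omega a^2}{(1-a)^2},\quad\int vH^*=r(1-a)\int H^*,\quad\int K^*=a\int H^*,\quad\int K^{*2}=\frac{2\omega a^4}{1-a}.
$$

Let $H$ and $K$ be $H^*$ and $K^*$ normalized to have integral one. For $p=1$ and $\beta=2$,
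$$K(u)=\tfrac9{16}\{3(1-u^2)+10u^2\log|u|\},\qquad|u|\le1 .$$
Put $H_t(u)=h_t^{-p}H(u/h_t)$, and define $K_t$ likewise. Since $h_t^\beta$ is proportional to $t^{-a}$ and $h_t^p$ to $t^{-r}$, differentiation gives, for $|u|\ne h_t$,

$$
(4.3)\qquad t\,\partial_tH_t=a(K_t-H_t),\qquad-t\,\partial_t\{h_t^\beta K^*(u/h_t)\}=a\,h_t^\beta G(u/h_t).
$$

Fix $0<\theta<1$, and put $\Gamma_n=\theta s_{n_0}^{-1}\prod_{j=n_0+1}^n(1-a/j)^{-1}$. Define
$$w_j=\frac{\Gamma_{n_0}H_{n_0}(x-X_j)}{n_0f(X_j)}\quad(j\le n_0),\qquad w_j=\frac{a\,\Gamma_jK_j(x-X_j)}{j\,f(X_j)}\quad(j>n_0).$$
For $n>n_0$, the quantities
$$f_n=\frac{f(x)}{\Gamma_n}\sum_{j\le n}w_j,\qquad q_n=\frac{f(x)}{\Gamma_n}\sum_{j\le n}w_jY_j$$
obey (1.1), with the kernel multiplied by $f(x)/f(X_n)$. For a uniform design this is exactly Isogai's recursion, started from an ordinary kernel estimate at time $n_0$.

Let $V_n=\sum_{j\le n}w_j^2$. On stopping at $N$, report

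$$
(4.4)\qquad S=\frac{f(x)}{\Gamma_Nf_N},\qquad T=\frac{q_N}{f_N}+S(1-V_N)^{1/2}\xi ,
$$

provided $f_N>0$ and $V_N\le1$. Otherwise report $T=0$, $S=1$.

THEOREM 4.1. *Assume* (C1) *and* (C2). *For all large $n_0$ the procedure* (4.4) *is $\delta$-normal. Moreover $\theta S/s_N\to1$ in probability, uniformly in the stopping rule and in $\|m\|\le1$. If $\theta\to1$ sufficiently slowly, the procedure remains $\delta$-normal and $S/s_N\to1$ in the same sense.*

PROOF. Regard the sample as defined up to time $n_1$. Uniformly in $n\ge n_0$,
$$\Gamma_n=\theta s_n^{-1}(1+O(1/n_0)).$$

*Variance.* By (4.2), $\int K^2=2(1-a)^3/(\omega a^2)$. Substitution of (4.1) gives, uniformly in $j>n_0$,
$$Ew_j^2=(1+o(1))\frac{\theta^2a^2\int K^2}{s_j^2j^2h_j^pf(x)}=(1+o(1))\frac{\theta^2}{\kappa j}.$$
The first $n_0$ terms contribute $O(1/\kappa)$ in total. Hence $EV_{n_1}\to\theta^2$.

We also have $|w_j|\le C\zeta$ and $E\sum_{j\le n}w_j=\Gamma_n\ge1/(C\zeta)$. Let
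$$\Omega_0=\{V_{n_1}>1\}\cup\Big\{\max_{n_0\le n\le n_1}\Big|\sum_{j\le n}w_j-\Gamma_n\Big|>\zeta^{-1/2}\Big\}.$$
Bernstein's maximal inequality, applied to the independent variables $w_j^2$ and $w_j$, gives $P(\Omega_0)\le3\exp\{-1/(C\zeta)\}$. This is smaller than any negative power of $n_0$. Off $\Omega_0$, formula (4.4) applies and $1/S=\Gamma_N(1+O(\zeta^{1/2}))$. This proves the assertion about $S$.

*Bias.* Put $B_n=\sum_{j\le n}w_j\{m(X_j)-m(x)\}$. Then
$$EB_n=\Gamma_n\int F_n(u)\{m(x+u)-m(x)\}\,du,$$
where $F_{n_0}=H_{n_0}$ and $F_n=(1-a/n)F_{n-1}+(a/n)K_n$. The function $F_n$ is even, so the linear part of $m$ does not contribute. Hence $|EB_n|\le\Gamma_n\int|F_n||u|^\beta$.

By (4.3),
$$e_j:=H_j-\Big(1-\frac aj\Big)H_{j-1}-\frac ajK_j=\int_{j-1}^j\Big\{\frac at(K_t-H_t)-\frac aj(K_j-H_{j-1})\Big\}dt .$$
Both $H_t(u)$ and $K_t(u)$ are absolutely continuous in $t$, with derivatives bounded by $Ch_t^{-p}/t$. Therefore
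$$|e_j(u)|\le Cj^{-2}h_j^{-p}1\{|u|\le h_{j-1}\}.$$
Now $\Gamma_n(H_n-F_n)=\sum_{j=n_0+1}^n\Gamma_je_j$ and $\Gamma_jh_j^\beta=O(\delta)$. Using $H\ge0$ and (4.2), we obtain uniformly in $n$

$$
(4.5)\qquad|EB_n|\le\Gamma_n\,r(1-a)h_n^\beta+C\delta/n_0=(\theta+o(1))\delta .
$$

Where $w_j\ne0$, we have $|m(X_j)-m(x)|\le2\zeta\delta$. By Doob's inequality, $E\max_n(B_n-EB_n)^2\le16\zeta^2\delta^2$ for large $n_0$. Consequently $(EB_N^2)^{1/2}\le(\theta+o(1))\delta$ for every stopping rule.

*Coupling.* Apply Lemma 2.1(i) to the weights $w_j1\{j\le N,\ V_j\le1\}$, and call the resulting $N(0,1)$ variable $Z^*$. When (4.4) applies, $Z_m=Z^*+B_N$. Otherwise $\Omega_0$ occurs and $|Z_m|\le1$. Thus
$$\{E(Z_m-Z^*)^2\}^{1/2}\le(\theta+o(1))\delta+CP(\Omega_0)^{1/4}\le\delta$$
for large $n_0$. The last assertion follows by a diagonal argument. ∎

REMARK 4.1. If the term in $\xi$ is omitted from (4.4), the same proof gives (2.1). Randomization therefore serves only to complete the normal law. The optimum found below is also the optimum among nonrandomized procedures subject to (2.1).

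## 5. Optimal Choice of $a$ and $K$

In this section we show that no procedure improves on $s_N$, whether it is recursive or not, and linear or not. Put
$$l_N=\kappa^{-1}\log(1+1/N),\qquad n_0\le N<n_1,$$
so that $\sum l_N=1$. Recall that $E_N$ refers to $m=0$ and the nonrandom sample size $N$.

THEOREM 5.1. *In the setting of Section 4, assume* (C1) *and* (C2). *Every sequence of $\delta$-normal procedures satisfies*

$$
(5.1)\qquad\limsup\sum_{N=n_0}^{n_1-1}l_N\,E_N[s_N/S]\le1 .
$$

*In particular, $\liminf\max_NE_N[S^2]/s_N^2\ge1$. Also, for no constant $c<1$ can $S\le cs_N$ hold with probability tending to one uniformly in $N$.*

PROOF. Define
$$\psi_t(x+u)=h_t^\beta G(u/h_t),\qquad\phi_t(x+u)=h_t^\beta K^*(u/h_t).$$
For $|u|\le h_t$ we have $\psi_t(x+u)-\psi_t(x)=-|u|^\beta$. For $|u|>h_t$ this difference has absolute value $(1-a)h_t^\beta\le|u|^\beta$. Hence $\|\psi_t\|\le1$ for large $n_0$, with $b=0$.

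Fix $0<\lambda<1$. Let $\nu$ give mass $\lambda l_N$ to each $N<n_1$ and mass $1-\lambda$ to $n_1$. We apply Theorem 3.1 with
$$g_N=\frac1{\lambda\kappa l_N}\int_N^{N+1}\psi_t\,\frac{dt}t\quad(N<n_1),\qquad g_{n_1}=0 .$$

Each $\lambda g_N$ with $N<n_1$ is an average of the functions $\psi_t$. Therefore $E_\nu\|g_D\|\le1$, and
$$R_N(g_N)\le C\lambda^{-1}\max\{(Nh_N^{2\beta+p})^{1/2},h_N^\beta\}\le C\lambda^{-1}\delta\sqrt\kappa .$$
By (C1), the last term of (3.1) is $o(\delta)$. Since $\psi_t(x)=\delta s_t/r$, the left side of (3.1) is

$$
(5.2)\qquad(1+o(1))\frac\delta r\sum_Nl_Ns_N\pi(N).
$$

It remains to evaluate $J$. Step $j$ contributes only on the event $\{N\ge j\}$, which has $\nu$-probability at least $1-\lambda$. On that event, the second identity of (4.3) gives
$$\bar g_j=\frac{\phi_{\max(j,n_0)}-\phi_{n_1}}{a\kappa\,\nu\{N\ge j\}} .$$
Hence
$$J\le\frac1{(1-\lambda)a^2\kappa^2}\sum_{j=1}^{n_1}\int(\phi_{\max(j,n_0)}-\phi_{n_1})^2f .$$
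By (4.1) and (4.2), uniformly in $t\ge n_0$,
$$\int\phi_t^2f=(1+o(1))\frac{4a^4\delta^2\kappa}{r^2t}.$$
Since $\sum_{j\le n_1}1/\max(j,n_0)\le1+\kappa$, Minkowski's inequality yields

$$
(5.3)\qquad\sqrt J\le(1+o(1))\frac{2a\delta}{r\sqrt{1-\lambda}}\cdot\frac{\sqrt{1+\kappa}+1}{\sqrt\kappa}.
$$

By (3.1), (5.2) and (5.3), the upper limit in (5.1) is at most $r+2a/\sqrt{1-\lambda}$. Let $\lambda\to0$ and use $r+2a=1$. The remaining assertions follow from Jensen's inequality and the positivity of $S$. ∎

As in [14], we compare two procedures by the ratio $ef$ of their squared asymptotic standard errors. The natural competitor is the best procedure which is told $N$ in advance.

COROLLARY 5.1. *Under the same assumptions, let $\tilde h=\kappa^{-r/p}h_N$ and $\tilde s_N=r\tilde h^\beta/\delta$. For the single plan $N$, every $\delta$-normal procedure has $E_N[\tilde s_N/S]\le1+o(1)$, and some such procedure has $S/\tilde s_N\to1$ in probability. Both statements are uniform in $n_0\le N\le n_1$. Thus the asymptotic cost of an unknown stopping rule is*
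$$ef=\frac{s_N^2}{\tilde s_N^2}=\frac{(1+r)^2}4\,\kappa^{1-r}.$$

PROOF. Apply (3.1) to $g(x+u)=(\tilde h^\beta-|u|^\beta)_+$. Since $\int(1-v)_+^2=2\omega a^2/(1-a)$, we have $\sqrt J=(1+o(1))2a\delta/r$ and $R_N(g)=O(\delta)$. Hence $\tilde h^\beta\pi(N)\le(1+o(1))\delta/r$, which is the lower bound.

For attainment, let $\tilde K$ be $(1-v)_+$ normalized to integral one. Then $\int v\tilde K=r$ and $\int\tilde K^2=2(1-a)/\omega$. Take
$$w_j=\frac{\theta\,\tilde K((x-X_j)/\tilde h)}{N\tilde s_N\tilde h^pf(X_j)} .$$
These weights satisfy $|EB_N|\le\theta\delta$, $EV_N\to\theta^2$, $|w_j|\le C\zeta$ and $E\sum w_j=\theta/\tilde s_N\ge1/(C\zeta)$. The concentration and coupling steps of Theorem 4.1 now apply unchanged. Finally, $s_N/\tilde s_N=(1-a)\kappa^a$. ∎

For $p=1$ and $\beta=2$, the gain is $2/5$ and $ef=\frac9{25}\kappa^{4/5}$. Setting $r=0$ formally recovers the leading term $\kappa/4$ of Corollary 3.2.

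REMARK 5.1. The constant and the kernel belong to the pointwise class of Section 4. The order of $s_N$ remains optimal for a ball of functions with bounded derivatives up to order two, the smoothness used in [14]. Such a ball is contained in a multiple of our class with $\beta=2$. For the lower bound, replace $G$ by a small smooth function supported in the unit ball with $G(0)>0$. Then
$$\Big|\int_t^{n_1}\psi_y(x+u)\,\frac{dy}y\Big|\le Ch_t^2\,1\{|u|\le h_t\},$$
so $J\le C\delta^2$, and (5.1) holds with a constant in place of one.

REMARK 5.2. Some restriction linking $\delta$ and $\kappa$ is necessary. For a constant mean, the maximal inequality on dyadic blocks gives
$$E\max_{n_0\le N\le n_1}N^{-1}\Big(\sum_{t\le N}\varepsilon_t\Big)^2\le C\log(2+\kappa).$$
Hence $T=\bar Y_N+S\xi$ is $\delta$-normal if $NS^2=C\delta^{-2}\log(2+\kappa)$. This hides the stopping bias under added noise, and beats $1+\kappa/4$ when $\delta^2\kappa/\log(2+\kappa)\to\infty$. We have not determined the optimum when $\delta\kappa$ does not tend to zero. Our lower bounds hold a fortiori in larger models with unknown error law or design density, but attainment has been proved only when these are known.
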